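# The Breakdown Point of Blind Multiclass Ensemble Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*—Blind ensemble classifiers learn which data belong together, and then name the resulting classes by assuming that most annotators are better than random. This paper determines what that assumption delivers with finitely many data. Class priors are unknown, and each of $M$ annotators responds independently, through a confusion matrix, to $\ell\ge2$ randomly assigned data out of $N$. A fraction $1-\alpha$ of the annotators is better than random by a margin $\delta$, and the other confusion matrices are arbitrary. If every class has at least $\ell$ data, the threshold on $\alpha$ as $M\to\infty$ is exactly $(1-E_\ell)/2$, where $E_\ell$ is the error of the best degree-$\ell$ approximation of the sign function on $\delta\le|x|\le1$. For fixed $\alpha$, order $1/\delta$ labels per annotator are thus necessary and sufficient, whereas a vote on the class names takes order $1/\delta^2$ already for two classes. Bounds for finite $M$ are also derived. When all annotators label all data, $\alpha$ and the number of classes are fixed, and the two rarest classes hold $n$ data with $1/\delta\ll n\ll1/(\delta^2\log N)$, the number of annotators needed is $\exp[(1+o(1))\kappa^2/(n\delta^2)]$, for a constant $\kappa(\alpha)$ that is identified.

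## I. INTRODUCTION

Labels for large datasets are often obtained by pooling the answers of classifiers or people whose reliability is unknown. A blind combiner, which has no ground truth, faces two tasks. It must find out which data share a class, and it must decide which class is which.

The second task is usually settled by an assumption. Traganitis, Pagès-Zamora and Giannakis [1] assume that most annotators are better than random. They estimate all confusion matrices up to a common permutation, let each annotator nominate a permutation, and adopt the most frequent nomination. They prove consistency as the number of data grows, and exponential decay of the error in the number of annotators when the parameters are known. In a test with $10^6$ data their scheme withstands up to 50% adversarial annotators, and they leave the theory of such annotators open.

This paper shows how far that approach can be improved, for any number of classes and general confusion matrices. Throughout, adversaries are annotators with arbitrary confusion matrices, as in [1], and data are assigned at random. There are three findings.

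1. If each annotator labels $\ell$ data and no class is smaller than $\ell$, the tolerable fraction of adversaries is given exactly by a classical approximation problem. It is below one half, yet it can be well above what a vote tolerates.
2. When the two rarest classes are small, naming them can be far harder than grouping the data. For ensembles of weak annotators with a fixed fraction of adversaries, we find the leading term of the logarithm of the number of annotators needed, and of the best error exponent.
3. If only a bare majority is reliable, voting is essentially optimal. In that case the number of data must *increase* with the number of annotators.

Section II gives the model, earlier work and the required approximation theory. Section III develops a classifier, and Section IV compares it with lower bounds valid for all classifiers. Section V works out an example, and Section VI concludes. The scores used by the classifier are derived in Appendix A, and the remaining proofs are in Appendix B.

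**Notation:** Logarithms are natural, $\operatorname{sgn}0=0$, and $c,C,c_1,C_0,\ldots$ are positive absolute constants. $T_j$ and $U_j$ are the Chebyshev polynomials of the first and second kind. A *sign* is a $\pm1$-valued random variable. For independent signs $X_i$ of mean $\theta$, let $\mathrm{Maj}_r(\theta):=\mathbb E\operatorname{sgn}(X_1+\cdots+X_r)$. This is an odd polynomial of degree at most $r$, and Hoeffding's inequality gives $\mathrm{Maj}_r(\theta)\ge1-2e^{-r\theta^2/2}$ for $\theta\in[0,1]$.

## II. PROBLEM STATEMENT AND PRELIMINARIES

Consider $N$ data with fixed unknown labels $\boldsymbol y\in\{1,\ldots,K\}^N$, where $K\ge2$. The sorted class sizes are $2\le N_1\le\cdots\le N_K$. Since priors are unknown, the combiner is not told which class has which size.

Annotator $m\in\{1,\ldots,M\}$ labels a uniformly random set $\mathcal J_m$ of $\ell$ data, with $2\le\ell\le N$, and these sets are independent. Ensemble classification is the case $\ell=N$, and crowdsourcing is the case $\ell<N$. For $0<\delta<1$ and $0<\alpha<1/2$, we use the following quantitative form of the assumptions in [1].

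**As1.** Given the sets $\mathcal J_m$, all responses $f_m(i)$ are independent, and $\Pr(f_m(i)=k)=\Gamma_m(k,y_i)$.

**As2.** At least $(1-\alpha)M$ annotators are *reliable*, meaning that $\Gamma_m(k,k)\ge\Gamma_m(k',k)+\delta$ for all $k'\ne k$.

The quantity of interest is the minimax error probability

$$R_M:=\inf_{\hat{\boldsymbol y}}\ \sup_{\boldsymbol y,\{\boldsymbol\Gamma_m\}}\Pr(\hat{\boldsymbol y}\ne\boldsymbol y).$$

The supremum runs over labelings with the given sorted class sizes and over confusion matrices obeying As2. The classifier may depend on $\alpha$ and $\delta$.

### A. Prior work

As1 is the Dawid–Skene model [2]. Its permutation ambiguity is resolved by a majority assumption in [1], [3], [4]. The sharp analyses in [5], [6] use conditions on the *average* accuracy instead, and the lower bound of [6] accounts for the difficulty of finding the sign under such a condition. As2 allows the average annotator to be worse than random, so these results do not cover it. Algorithms that withstand more general adversaries appear in [7], [8]. To our knowledge, the exact tolerance at a given number of labels per annotator was not known, even for two classes.

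The closest results concern populations of coins. With $M$ coins tossed $\ell$ times each, the distribution of biases can be learned to Wasserstein error of order $1/\ell$ when $\ell\lesssim\log M$ [9], and of order $1/\sqrt{\ell\log M}$ over a range of larger $\ell$ [10]. For binary symmetric annotators and known groups, this settles the naming once the error is small compared with $(1-2\alpha)\delta$. The orders $1/\delta$ and $1/(\delta^2\log M)$ at fixed $\alpha$ are therefore anticipated by [9], [10]. Related problems are estimating the fraction of positively biased coins [11] and other threshold functionals [12]. In a Gaussian location model, [13] shows that outliers obeying the noise model are less harmful than arbitrary ones.

Our additions are the exact threshold, the sharp constant in $\log M$, a logarithmic dependence on $1/(1-2\alpha)$, and the treatment of general multiclass annotators. The duality between polynomial approximation and moment matching that we use is standard [14], [15]. The spectral decomposition in Lemma 4 is also classical [16].

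### B. Polynomial approximation of the sign function

For $d\ge0$, define

$$E_d:=\min_{\deg Q\le d}\ \max_{\delta\le|x|\le1}|Q(x)-\operatorname{sgn}x|,\qquad \alpha_d:=\frac{1-E_d}{2},\qquad \tau_d:=\frac{\alpha_d}{1-\alpha_d}.$$

Let $Q_d$ be the minimizer, which is odd, and let $P_d:=Q_d/(1+E_d)$. The next lemma supplies both the classifier and the worst crowd.

**Lemma 1.** *(i) It holds that $|P_d|\le1$ on $[-1,1]$ and $P_d\ge\tau_d$ on $[\delta,1]$. (ii) There is a probability measure $\mu_d$ on $[-1,1]$ with $\mu_d([\delta,1])=1-\alpha_d$ whose odd moments of order at most $d$ vanish.*

Eremenko and Yuditskii [17, Thm. 1] proved that, for fixed $\delta$ and $r\to\infty$,

$$E_{2r+1}\sim\frac{1-\delta}{\sqrt{\pi\delta r}}\left(\frac{1-\delta}{1+\delta}\right)^{r}.\tag{1}$$

Let $L(A)$ be the least uniform error in approximating $\operatorname{sgn}x$ on $|x|\ge A$ by entire functions of exponential type at most one. By [17, Thm. 3], this error is attained, and $L$ is continuous and strictly decreasing with range $(0,1)$. Define $\kappa=\kappa(\alpha)$ by

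$$L(\kappa)=1-2\alpha.$$

**Lemma 2.** *(i) Let $\delta\le1/2$ and $0<t\le3/4$. Then $E_d>t$ if $d\le c_1\delta^{-1}\log(1/t)$, and $E_d\le t$ if $d\ge C_1\delta^{-1}\log(1/t)$. (ii) If $\delta\to0$ and $d\delta\to A\in(0,\infty)$, then $E_d\to L(A)$.*

## III. BLIND CLASSIFICATION WITH ADVERSARIES

### A. Grouping the data

Let $p:=\ell(\ell-1)/[N(N-1)]$. For $i\ne j$, let $A_{ij}$ be the number of annotators that label both $i$ and $j$ and give them the same label, divided by $Mp$. Data $i$ and $j$ are linked if

$$\max_{t\ne i,j}|A_{it}-A_{jt}|<\delta^2/4.\tag{2}$$

The connected components $\mathcal C_1,\mathcal C_2,\ldots$ are ordered by increasing size, with ties broken by the smallest index.

### B. Naming the groups

Two different namings disagree on at least two groups, so groups are tested in pairs. Fix $a<b$, and keep the first $N_1$ data of $\mathcal C_a$ and the first $N_2$ data of $\mathcal C_b$. Fix also labels $u\ne u'$ and $v\ne v'$.

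Encode the responses of annotator $m$ on the kept data of $\mathcal C_a$ in a vector $\boldsymbol x_m$, writing $+1$ for $u$, $-1$ for $u'$, and $0$ for any other label. Define $\boldsymbol x_m'$ likewise from $\mathcal C_b,v,v'$. Denote the lengths of the two vectors by $n_1,n_2$. Their sum $n$ is hypergeometric: it counts how many of $N_1+N_2$ given data fall in a random $\ell$-subset. For $\ell=N$, simply $n=N_1+N_2$.

A *score* is a function $z$ of two $\pm1$ vectors satisfying $z(-\boldsymbol x,-\boldsymbol x')=-z(\boldsymbol x,\boldsymbol x')$. It is extended to vectors with zeros by replacing the zeros with independent fair signs and taking the expectation. The test statistic is

$$Z_{ab}(u,u';v,v'):=\sum_{m=1}^Mz(\boldsymbol x_m,\boldsymbol x_m').\tag{3}$$

**Algorithm 1** Blind classification with score $z$

1. Form the groups using (2). If there are not $K$ of them, declare failure.
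2. Compute the statistics (3).
3. Find a permutation $\sigma$ such that $Z_{ab}(\sigma(a),u';\sigma(b),v')>0$ for all $a<b$, $u'\ne\sigma(a)$ and $v'\ne\sigma(b)$. If there is none, declare failure.
4. Assign label $\sigma(a)$ to all data in $\mathcal C_a$.

Call (3) a *true statistic* if it is computed on the true classes, and $u,v$ are their true labels. In a true statistic, once zeros are replaced, the entries of $\boldsymbol x_m$ and $\boldsymbol x_m'$ are independent signs with respective means

$$\theta_m=\Gamma_m(u,u)-\Gamma_m(u',u),\qquad\theta_m'=\Gamma_m(v,v)-\Gamma_m(v',v).$$

Both means are at least $\delta$ for a reliable annotator.

**Lemma 3.** *Under As1 and As2, Alg. 1 errs with probability at most $p_0+K^4\max\Pr(Z\le0)$, where the maximum is over true statistics $Z$, and*

$$p_0:=N^2\exp\left(-\frac{\delta^4\ell^2M}{300N^2}\right).$$

### C. Polynomial scores

The obvious choice of $z$ is the *voting score*, namely the sign of the sum of all entries. It limits the influence of an adversary by being bounded. Under As1, however, it is enough to bound the *expected* score, and this leaves much more freedom.

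For a polynomial $P$ of degree at most $n$, let $\hat P(\boldsymbol x)$ be obtained by replacing each power $\theta^j$ with the average of all products of $j$ distinct entries of $\boldsymbol x\in\{\pm1\}^n$. Then $\mathbb E\hat P=P(\theta)$ for independent signs of mean $\theta$. For a bivariate polynomial $G$, define $\hat G(\boldsymbol x,\boldsymbol x')$ by doing so in each variable. The size of these estimators is governed by

$$\lambda_j(n):=\binom{2n}{n+j}\Big/\binom{2n}{n}=\prod_{i=1}^j\frac{n-i+1}{n+i},$$

which is nonincreasing in $j$ and vanishes for $j>n$.

Let $\omega$ be the arcsine law on $[-1,1]$, whose orthonormal polynomials are $\phi_0=1$ and $\phi_j=\sqrt2\,T_j$. For a law $\mu$ on $[-1,1]$, let $p_\mu$ be the distribution of $n$ signs that are independent with mean $\theta$, given $\theta\sim\mu$.

**Lemma 4.** *The functions $h_j:=\sqrt{\lambda_j(n)}\,\hat\phi_j$, $0\le j\le n$, form an orthonormal basis of the symmetric functions in $L^2(p_\omega)$.*

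The score $\hat P_d(\boldsymbol x')$ uses only one of the two groups. To use both, one must cope with an adversary that behaves differently on them, so that $\theta\ne\theta'$. The next lemma shows that the degree can be divided between the two variables in any proportion, at a logarithmic cost.

**Lemma 5.** *Let $d\ge1$, $0<\eta\le1/4$ and $D:=\lceil C_0\log(d/\eta)\rceil$. For any nonnegative integers with $d_1+d_2=d$, there is a polynomial $G(\theta,\theta')$, of degrees at most $d_1+D$ and $d_2+D$, such that*

$$G(-\theta,-\theta')=-G(\theta,\theta'),\qquad|G|\le1\text{ on }[-1,1]^2,\qquad G\ge\tau_d-\eta\text{ on }[\delta,1]^2.$$

Choosing the best division for each annotator yields the *pooled score*.

**Lemma 6.** *With $d,\eta,D$ as in Lemma 5, let $\bar d:=d+2D$. There is a score with the following properties whenever $n=n_1+n_2\le\ell$. It satisfies $z^2\le8\ell^3\lambda_{\bar d}(n)$. For independent signs of means $\theta$ and $\theta'$, it satisfies $|\mathbb Ez|\le\lambda_{\bar d}(n)$, and also $\mathbb Ez\ge(\tau_d-\eta)\lambda_{\bar d}(n)$ if $\theta,\theta'\ge\delta$.*

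## IV. PERFORMANCE ANALYSIS

### A. Breakdown point

We first let $M$ grow with everything else fixed.

**Theorem 1.** *Suppose that $\ell\le N_2$. If $\alpha<\alpha_\ell$, then $R_M\to0$ exponentially fast in $M$. If $\alpha>\alpha_\ell$, then $\liminf_MR_M\ge1/2$. The second claim also holds for $\ell>N_2$.*

The threshold depends neither on $K$ nor on the class proportions. It may be compared with that of a vote.

**Proposition 1.** *Let $K=2$ and $\alpha_{\rm vote}:=\mathrm{Maj}_\ell(\delta)/(1+\mathrm{Maj}_\ell(\delta))$. If $\alpha<\alpha_{\rm vote}$, the worst-case error of Alg. 1 with the voting score tends to $0$. If $\alpha>\alpha_{\rm vote}$, it tends to $1$ for every score with $|z|\le1$ and $z(\mathbf1,\mathbf1)=1$.*

For $\ell=N$, the latter class of scores includes the nomination rule of [1], applied to the empirical confusion matrices of the correct groups.

Since $\mathrm{Maj}_\ell(\delta)\le\delta\sqrt\ell$, a vote needs $\ell\ge\alpha^2/\delta^2$. By Lemma 2, the optimal requirement is $\ell\sim\kappa/\delta$ as $\delta\to0$. For fixed $\delta$, the gap between $\alpha_{\rm vote}$ and one half is $(1-\delta^2)^{\ell/2+o(\ell)}$. By (1), the optimal gap is $[(1-\delta)/(1+\delta)]^{\ell/2+o(\ell)}$.

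**Remark 1.** The gain relies on the adversaries obeying As1. Let $K=2$, and let $p_\pm$ be the laws of $\ell$ independent signs of mean $\pm\delta$. The distribution proportional to $\max(p_+,p_-)$ is an $\alpha_{\rm vote}$-contamination of each of them. Hence no classifier tolerates $\alpha>\alpha_{\rm vote}$ if adversaries may choose any joint law for their $\ell$ errors. This is the classical argument of robust testing [18].

### B. Finite number of annotators

Let $\Lambda_j:=\mathbb E\lambda_j(n)$, with $n$ the hypergeometric count of Sec. III-B. The next two results hold for all $K$, $\ell$ and class sizes.

**Theorem 2.** *Let $d\ge0$, $\eta>0$ and $\alpha\ge\alpha_d+2\eta$. With $\xi:=\min\{1,\ell\Lambda_{d+1}/\eta\}$,*

$$R_M\ge\max\left\{\frac12-\sqrt{\frac{M\xi}{2}},\ \frac14(1-\xi)^{2M}\right\}-e^{-2\eta^2M}.$$

*The bound holds even if the true groups are revealed, and even if only outcomes with at least $(N_1+N_2)/2$ misclassified data count as errors.*

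**Theorem 3.** *Let $d\ge1$, $\eta>0$ and $\alpha\le\alpha_d-2\eta$. With $\bar d=d+2\lceil C_0\log(d/\eta)\rceil$, Alg. 1 with the pooled score achieves*

$$R_M\le p_0+K^4\exp\left(-\frac{\eta^2\Lambda_{\bar d}\,M}{20\ell^3}\right).$$

In words, tolerating a fraction $\alpha_d$ of adversaries takes about $1/\Lambda_d$ annotators. The two bounds differ by the slack $\eta$, a logarithmic shift of the degree, polynomial factors, and the cost of grouping.

### C. Bare majority

The assumption in [1] allows reliable annotators to outnumber the others by just one. Let $w:=1-\mathbb E\,\mathrm{Maj}_n(\delta)$.

**Theorem 4.** *For every $\alpha<1/2$, the voting score achieves $R_M\le p_0+K^4Mw$. If $M\ge3$ is odd and $\alpha=(M-1)/(2M)$, then $R_M\ge1/2-C/\sqrt{Mw}$.*

Thus, under a bare majority and for fixed $K$, voting succeeds when $Mw$ and $p_0$ are small, and nothing succeeds when $Mw$ is large. For $\ell=N$, fixed $\delta$ and $\log N=o(M)$, the threshold is

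$$N_1+N_2\sim\frac{2\log M}{\log[1/(1-\delta^2)]}.$$

In particular, for every fixed dataset the minimax error stays asymptotically at least $1/2$ as annotators are added.

### D. Ensembles

Now let $\ell=N$, so that $n=N_1+N_2$. Let $M^*$ be the least integer such that $R_M\le1/4$ for all $M\ge M^*$. Let $\beta:=\liminf_M(-M^{-1}\log R_M)$ be the best blind error exponent. Define

$$I(s):=(1+s)\log(1+s)+(1-s)\log(1-s).$$

**Corollary 1.** *Let $\ell=N$, fix $K$ and $\alpha$, let $\delta\to0$, and put $s:=\kappa/(n\delta)$.*

*(i) If $\liminf s>1$, then $M^*=\infty$ and $\beta=0$ for all small $\delta$.*

*(ii) If $\limsup s<1$ and $n\delta^2\log N\to0$, then*

$$\log M^*\sim\log(1/\beta)\sim nI(s).$$

*If in addition $n\delta\to\infty$, these quantities are asymptotic to $\kappa^2/(n\delta^2)$.*

With known confusion matrices, as in [1, Thm. 2], a vote among the reliable annotators already has exponent at least $\delta^2/4$. In the regime of (ii), every blind classifier has a worst-case exponent smaller than any power of $\delta$.

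The last result gives the order of the number of data for majorities ranging from bare to three quarters.

**Corollary 2.** *Let $\ell=N$, $\delta\le1/2$, $M\ge(N/\delta)^C$ and $1/M\le1-2\alpha\le1/2$. Put*

$$\Delta:=\frac1\delta\log\frac1{1-2\alpha},\qquad\Phi:=\Delta+\frac{\Delta^2}{\log M}.$$

*Then $R_M\ge0.4$ if $N_1+N_2\le c\Phi$, and $R_M\le0.1$ if $N_1+N_2\ge C\Phi$.*

## V. NUMERICAL EXAMPLE

For $\ell=2$, Theorem 1 gives the threshold $\delta/(1+\delta)$, which ordinary majority voting on each datum attains. The first improvement occurs at $\ell=3$.

Let $B:=1+\delta+\delta^2$. The cubic $Bx-x^3$ equals $\delta(1+\delta)$ at both ends of $[\delta,1]$, and peaks at $\sqrt{B/3}$. By alternation it is proportional to $P_3$, so

$$\tau_3=\frac{\delta(1+\delta)}{2(B/3)^{3/2}}.$$

Table I evaluates the resulting formulas.

TABLE I. TOLERABLE PERCENTAGE OF ADVERSARIES FOR $K=2$ AND $\ell=3\le N_2$.

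| Reliable accuracy $(1+\delta)/2$ | Majority voting | Vote on names | Optimal |
|---|---|---|---|
| 0.55 | 9.1 | 13.0 | **19.6** |
| 0.60 | 16.7 | 22.8 | **31.1** |
| 0.70 | 28.6 | 36.2 | **42.7** |

For $\delta=0.2$, the optimal score is proportional to $1.41$ when an annotator agrees with a candidate naming on two of three data, but only to $0.24$ when it agrees on all three. Discounting unanimous annotators weakens those who always lie.

The worst crowd consists of 61.1% annotators of accuracy $0.6$, 7.8% perfect annotators, and 31.1% adversaries of accuracy $0.179$. With three labels each, its responses have the same law whether or not the two class names are exchanged.

## VI. CONCLUSIONS AND FUTURE DIRECTIONS

This paper measured the cost of naming classes when most annotators are better than random. The tolerable fraction of adversaries is set by polynomial approximation of the sign function, and the number of annotators by the size of the two rarest classes. For two classes, voting needs quadratically more labels than necessary at a fixed fraction of adversaries, but it is essentially optimal under a bare majority.

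Several questions remain open: i) the exact breakdown point for $\ell>N_2$ and fixed $\delta$, which Theorems 2 and 3 only bracket; ii) the leading constant in Corollary 2 when $1-2\alpha=M^{-a}$ with $0<a<1$; and iii) the optimal cost of the grouping step, which was not pursued here.

## APPENDIX A
## SCORE DERIVATION

### A. Proof of Lemma 4

Let $\theta\sim\omega$, let $\boldsymbol x$ consist of $n$ conditionally independent signs of mean $\theta$, and let $S$ count its positive entries. Consider the operator $\mathsf Tg:=\mathbb E[g(S)\mid\theta]$. Since $\mathsf T\hat P=P$, a dimension count shows that $\mathsf T$ maps the symmetric functions bijectively onto the polynomials of degree at most $n$. Its adjoint is $\mathsf T^*P=\mathbb E[P(\theta)\mid S]$.

The variable $q:=(1+\theta)/2$ is Beta$(1/2,1/2)$, so

$$\mathsf T^*q^j=\prod_{i=0}^{j-1}\frac{S+1/2+i}{n+1+i}.$$

Moreover, $\mathsf TS^j$ is a polynomial in $q$ with leading term $n(n-1)\cdots(n-j+1)q^j$. Hence the self-adjoint operator $\mathsf T\mathsf T^*$ is triangular with respect to degree, with diagonal entries $\lambda_j(n)$. It follows that $\mathsf T\mathsf T^*\phi_j=\lambda_j(n)\phi_j$.

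The $n+1$ functions $\mathsf T^*\phi_j/\sqrt{\lambda_j(n)}$ are therefore orthonormal, and $\mathsf T$ maps them to $\sqrt{\lambda_j(n)}\,\phi_j$. By injectivity they equal $h_j$. □

### B. Proof of Lemma 5

The function

$$H(\theta,\theta'):=P_d\left(\sin\frac{d_1\arcsin\theta+d_2\arcsin\theta'}{d}\right)$$

is odd, is bounded by one, and is at least $\tau_d$ on $[\delta,1]^2$. We approximate it near the origin, and switch to a majority polynomial elsewhere.

Write $P_d(\sin\varphi)=\sum_{|j|\le d}c_je^{\mathrm ij\varphi}$, where $|c_j|\le1$, and let $g_t(\theta):=e^{\mathrm it\arcsin\theta}$. Then

$$H(\theta,\theta')=\sum_{|j|\le d}c_j\,g_{jd_1/d}(\theta)\,g_{jd_2/d}(\theta').\tag{4}$$

For $0\le t\le d$ and $k=\lfloor t\rfloor$, with $U_{-1}=0$,

$$g_t=\mathrm i^k\left(T_k\,g_{t-k}-\mathrm i\,U_{k-1}\sqrt{1-\theta^2}\,g_{t-k}\right).$$

The absolute Taylor coefficients of $\arcsin\theta$ sum to $\pi/2$, and those of $\sqrt{1-\theta^2}$ sum to $2$. Those of $g_{t-k}$ and of $\sqrt{1-\theta^2}\,g_{t-k}$ thus sum to at most $5$ and $10$, respectively.

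Truncate these two series at degree $r$, and use $|T_k|\le1$ and $|U_{k-1}|\le k$. This gives a polynomial of degree at most $k+r$ that is bounded by $15d$ on $[-1,1]$, and is within $15d\,2^{-r}$ of $g_t$ on $[-1/2,1/2]$. Negative $t$ is handled by conjugation. Substituting in (4) and taking real parts yields a polynomial $\tilde H$, of degrees at most $d_1+r$ and $d_2+r$, with

$$|\tilde H-H|\le Cd^3\ \text{ on }[-1,1]^2,\qquad|\tilde H-H|\le Cd^32^{-r}\ \text{ on }[-\tfrac12,\tfrac12]^2.\tag{5}$$

Let $\zeta:=2e^{-r/128}$, and let $V(\theta):=\Pr(|X_1+\cdots+X_r|\le3r/8)$ for independent signs of mean $\theta$. This is an even polynomial of degree at most $r$. By Hoeffding's inequality, $V\ge1-\zeta$ for $|\theta|\le1/4$, and $V\le\zeta$ for $1/2\le|\theta|\le1$. Put

$$W:=V(\theta)V(\theta'),\qquad F:=\mathrm{Maj}_r\left(\tfrac{\theta+\theta'}2\right),\qquad G^\circ:=WH+(1-W)F.$$

The function $G^\circ$ is odd and bounded by one. At a point of $[\delta,1]^2$, either both coordinates are at most $1/4$, so that $W\ge1-2\zeta$, or else $F\ge1-\zeta$. In both cases $G^\circ\ge\tau_d-4\zeta$.

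The polynomial $\tilde G:=W\tilde H+(1-W)F$ has degrees at most $d_1+2r$ and $d_2+2r$. By (5), it is within $\zeta':=Cd^3\zeta$ of $G^\circ$ on the whole square. Let $G$ be the odd part of $\tilde G/(1+\zeta')$. Then $|G|\le1$ and $|G-G^\circ|\le2\zeta'$. Finally, some $r=O(\log(d/\eta))$ makes $4\zeta+2\zeta'\le\eta$. □

### C. Proof of Lemma 6

Set $z=0$ if $n<\bar d$. Otherwise, Vandermonde's identity and $\binom{2n}n\ge\binom{2n_1}{n_1}\binom{2n_2}{n_2}$ give

$$\lambda_{\bar d}(n)\le\sum_{j\in\mathbb Z}\lambda_{|j|}(n_1)\,\lambda_{|\bar d-j|}(n_2).$$

At most $2\min(n_1,n_2)+1\le2\ell$ terms are nonzero. By monotonicity, the maximum term is attained at some $0\le j\le\bar d$. So there are nonnegative integers with $\bar d_1+\bar d_2=\bar d$ and

$$\lambda_{\bar d_1}(n_1)\,\lambda_{\bar d_2}(n_2)\ge\frac{\lambda_{\bar d}(n)}{2\ell}>0.\tag{6}$$

In particular $\bar d_i\le n_i$. If both $\bar d_i\ge D$, take $G$ from Lemma 5 with $d_i=\bar d_i-D$. Otherwise one $\bar d_i$ exceeds $d$, and we take $G$ to be $P_d$ in the corresponding variable. In either case $G$ has degrees at most $\bar d_1,\bar d_2$ and the three properties in Lemma 5. Thus $z:=\lambda_{\bar d}(n)\hat G$ is a score with the stated expectations.

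Expand $G=\sum c_{jk}\phi_j(\theta)\phi_k(\theta')$, where $\sum c_{jk}^2\le1$. By Lemma 4 and (6), the second moment of $\hat G$ under $p_\omega\otimes p_\omega$ is

$$\sum_{j,k}\frac{c_{jk}^2}{\lambda_j(n_1)\lambda_k(n_2)}\le\frac{2\ell}{\lambda_{\bar d}(n)}.$$

The function $\hat G$ depends only on the numbers of positive entries of its two arguments. Under $p_\omega$ on $r\le\ell$ signs, this number equals $j$ with probability $\binom{2j}j\binom{2r-2j}{r-j}4^{-r}$. That probability is at least $1/(2\ell)$, because $\binom{2j}j\ge4^j/(2\sqrt j)$ for $j\ge1$. Hence $\hat G^2\le8\ell^3/\lambda_{\bar d}(n)$ everywhere. □

## APPENDIX B
## PROOFS

The classical approximation theorems used below can be found in [19], and the two-constants theorem in [20].

**Proof of Lemma 1.** For $d=0$ we have $P_0=0$ and $\alpha_0=0$, and $\mu_0$ is the point mass at $1$. Otherwise let $2r-1$ be the largest odd integer not exceeding $d$. The functions $x,x^3,\ldots,x^{2r-1}$ form a Haar system on $[\delta,1]$, and $0<E_d<1$. So $1-Q_d$ takes the values $\pm E_d$ alternately at points $x_0<\cdots<x_r$ of $[\delta,1]$.

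The points $\pm x_1,\ldots,\pm x_{r-1}$ are zeros of $Q_d'$, and by degree there are no others. Thus $Q_d$ is monotone on $[-\delta,\delta]$, and $|Q_d|\le1+E_d$ on $[-1,1]$. Since $\tau_d=(1-E_d)/(1+E_d)$, part (i) follows.

Some nonzero signed measure $\nu$ on $\{x_0,\ldots,x_r\}$ annihilates the Haar system, and its weights necessarily alternate in sign. Normalize it so that its absolute weights sum to one and their signs agree with those of $1-Q_d$. Then $\int d\nu=\int(1-Q_d)\,d\nu=E_d$, so its positive part has mass $1-\alpha_d$. Let $\mu_d$ be the positive part plus the mirror image of the negative part. It has the same odd moments as $\nu$. □

**Proof of Lemma 2.** (i) The upper bound follows the construction in [21]. Apply Jackson's theorem to $x/\delta$ clipped to $[-1,1]$, and rescale. This gives an odd polynomial $P$ of degree $O(1/\delta)$ with $|P|\le1$ on $[-1,1]$ and $P\ge1/2$ on $[\delta,1]$. Then $\mathrm{Maj}_r\circ P$ has error at most $2e^{-r/8}$.

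Conversely, suppose $E_d\le t$. As $|Q_d|\le2$ on $[-1,1]$, Bernstein's inequality gives $1/4\le Q_d(\delta)\le3d\delta$. The Bernstein–Walsh inequality gives

$$|Q_d(x)|\le2e^{d|x|},\qquad x\in\mathbb C.\tag{7}$$

Apply the two-constants theorem to $Q_d-1$ on the disc $|x|<2\delta$ slit along $[\delta,2\delta)$. The harmonic measure $h>0$ of the slit at the origin does not depend on $\delta$, and

$$1=|Q_d(0)-1|\le t^h\cdot3e^{2d\delta}.$$

Hence $h\log(1/t)\le\log3+2d\delta\le16d\delta$, and $c_1=h/17$ works.

(ii) By (7), the functions $Q_d(x/d)$ form a normal family whose limits have type at most one. This gives $\liminf E_d\ge L(A)$.

For $A'<A$, let $f$ attain $L(A')$. It is bounded on the real line, so $|f(x)|=O(e^{|\operatorname{Im}x|})$. Fix $g>0$ with $A'\sinh g<Ag$, and apply Bernstein's approximation theorem on the ellipse with semi-axes $\cosh g$ and $\sinh g$. It shows that, on $[-1,1]$, the function $f(A'x/\delta)$ is within $O(e^{(A'\sinh g)/\delta-dg})=o(1)$ of a polynomial of degree $d$. Thus $\limsup E_d\le L(A')$. Let $A'\uparrow A$. □

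**Proof of Lemma 3.** Let $\boldsymbol\gamma_{m,k}$ be the $k$-th column of $\boldsymbol\Gamma_m$, and let $\bar A_{kk'}:=M^{-1}\sum_m\boldsymbol\gamma_{m,k}^\top\boldsymbol\gamma_{m,k'}$. Then $\mathbb EA_{ij}=\bar A_{y_iy_j}$, and $MpA_{ij}$ is a sum of independent indicators with variance at most $Mp$. Bernstein's tail inequality gives

$$\Pr\left(|A_{ij}-\bar A_{y_iy_j}|\ge\delta^2/8\right)\le2e^{-Mp\delta^4/134}.$$

Since $p\ge\ell^2/(2N^2)$, all deviations are below $\delta^2/8$ with probability at least $1-p_0$. On that event, data of the same class satisfy (2).

For $k\ne k'$, a reliable annotator has $\|\boldsymbol\gamma_{m,k}-\boldsymbol\gamma_{m,k'}\|^2\ge2\delta^2$. Hence $\bar A_{kk}+\bar A_{k'k'}-2\bar A_{kk'}\ge\delta^2$, and without loss of generality $\bar A_{kk}-\bar A_{kk'}\ge\delta^2/2$. If $y_i=k$ and $y_j=k'$, any other datum $t$ of class $k$ then violates (2). So the groups are correct.

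There are at most $K^4$ true statistics. If all are positive, the true naming $\sigma^*$ passes step 3. Any other permutation $\sigma$ differs from it at two groups $a<b$, and fails because

$$Z_{ab}(\sigma(a),\sigma^*(a);\sigma(b),\sigma^*(b))=-Z_{ab}(\sigma^*(a),\sigma(a);\sigma^*(b),\sigma(b))<0.\qquad\square$$

**Proof of Theorem 2.** Choose $\boldsymbol y$ so that classes $1$ and $2$ are the two smallest, and let $\boldsymbol y'$ exchange their names. An annotator of *type* $\theta\in[-1,1]$ is perfect on all other classes. On classes $1$ and $2$ it is correct with probability $(1+\theta)/2$, and otherwise reports the other of the two. It is reliable if $\theta\ge\delta$.

Under either labeling, draw the types independently from $\mu:=(1-\eta)\mu_d+\eta\omega$. Each annotator is unreliable with probability at most $\alpha_d+\eta$. By Hoeffding's inequality, As2 fails with probability at most $e^{-2\eta^2M}$.

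Given $\mathcal J_m$, the responses of annotator $m$ amount to $n$ signs recording agreement with $\boldsymbol y$ on classes $1$ and $2$. Their law is $p_\mu$ under $\boldsymbol y$ and $p_{\check\mu}$ under $\boldsymbol y'$, where $\check\mu$ is the mirror image of $\mu$. Both laws are at least $\eta p_\omega$. By Parseval's identity in the basis of Lemma 4,

$$1-\sum_{\boldsymbol x}\sqrt{p_\mu p_{\check\mu}}\le\frac1{8\eta}\sum_{\boldsymbol x}\frac{(p_\mu-p_{\check\mu})^2}{p_\omega}=\frac1{8\eta}\sum_{j=0}^n\lambda_j(n)\left(\int\phi_j\,d(\mu-\check\mu)\right)^2.$$

The integrals vanish for $j\le d$ by Lemma 1(ii), and their squares never exceed $8$. So the right side is at most $\ell\lambda_{d+1}(n)/\eta$. Averaging over $\mathcal J_m$, the Hellinger affinity for one annotator is at least $1-\xi$. Every test between $\boldsymbol y$ and $\boldsymbol y'$ therefore has average error at least

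$$\tfrac12\left(1-\sqrt{1-(1-\xi)^{2M}}\right),$$

which is at least each of the two terms in the maximum. Subtracting the probability that As2 fails gives the bound.

The two labelings have the same groups and differ on $N_1+N_2$ data, which proves the last claim. □

**Proof of Theorem 3.** Note that

$$(1-\alpha)\tau_d-\alpha=\frac{\alpha_d-\alpha}{1-\alpha_d}\ge\alpha_d-\alpha\quad\text{for }\alpha\le\alpha_d.\tag{8}$$

By Lemma 6 and (8), every true statistic satisfies

$$\mathbb EZ\ge M\Lambda_{\bar d}\,[(1-\alpha)(\tau_d-\eta)-\alpha]\ge M\Lambda_{\bar d}\,\eta.$$

Its summands are independent and bounded by $3\ell^{3/2}$, and its variance is at most $8\ell^3M\Lambda_{\bar d}$. Bernstein's tail inequality yields

$$\Pr(Z\le0)\le\exp\left(-\frac{\eta^2M\Lambda_{\bar d}}{16\ell^3+4\eta\ell^{3/2}}\right).$$

Lemma 3 completes the proof. □

**Proof of Theorem 1.** If $\alpha>\alpha_\ell$, apply Theorem 2 with $d=\ell$ and $\eta=(\alpha-\alpha_\ell)/2$, noting that $\Lambda_{\ell+1}=0$.

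If $\alpha<\alpha_\ell$, use the score $z=\hat P_\ell(\boldsymbol x')$ when $n_2=\ell$, and $z=0$ otherwise. Since $\ell\le N_2$, we have $\Pr(n_2=\ell)>0$. By Lemma 1(i) and (8), every true statistic has mean at least $M(\alpha_\ell-\alpha)\Pr(n_2=\ell)$. Its summands are bounded independently of $M$, so Hoeffding's inequality and Lemma 3 apply. □

**Proof of Proposition 1.** Here $n=\ell$. By monotonicity, a reliable annotator has expected voting score at least $\mathrm{Maj}_\ell(\delta)$. The true statistic thus has mean at least $M[(1-\alpha)\mathrm{Maj}_\ell(\delta)-\alpha]$.

For the converse, give $\lfloor\alpha M\rfloor$ annotators type $-1$ and the others type $\delta$. The former score $-1$. As $z$ is odd and bounded by one, the latter have expected score at most the total variation distance between the laws $p_\pm$ of Remark 1, which is $\mathrm{Maj}_\ell(\delta)$. The mean is now at most $M[(1-\alpha)\mathrm{Maj}_\ell(\delta)-\alpha]+2$.

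Both claims follow from Hoeffding's inequality, since the groups are correct with probability tending to one. □

**Proof of Theorem 4.** Let $z_m$ be the voting scores in a true statistic. Reliable annotators outnumber the rest, so $Z\ge1-\sum_{m\text{ reliable}}(1-z_m)$. Each term of this sum is nonnegative with mean at most $w$. Markov's inequality gives $\Pr(Z\le0)\le Mw$, and Lemma 3 gives the upper bound.

For the lower bound, write $M=2r+1$ and take $\boldsymbol y,\boldsymbol y'$ as in Theorem 2. Give a uniformly random set of $r+1$ annotators type $\delta$, and the others type $-\delta$. Let $\mathsf P_\pm$ be the law of one annotator's assignment and responses under $\boldsymbol y$ with type $\pm\delta$. Under $\boldsymbol y'$ these two laws are exchanged.

Their total variation distance is $1-w$. With $q:=w/2$, we can thus write $\mathsf P_\pm=(1-q)\mathsf Q_\pm+q\mathsf Q_0$ for probability laws $\mathsf Q_+,\mathsf Q_-,\mathsf Q_0$. Given the numbers of annotators drawn from $\mathsf Q_+$ and $\mathsf Q_-$, the observations have the same law under both labelings. These numbers are independent $\mathrm{Bin}(r+1,1-q)$ and $\mathrm{Bin}(r,1-q)$ variables, in an order that depends on the labeling.

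By unimodality, the distance between these two binomial laws is at most the largest atom of the second, which is $O(1/\sqrt{rq(1-q)})$. The two experiments are therefore within total variation $O(1/\sqrt{Mw})$. □

**Proof of Corollary 1.** Let $d=\lfloor A/\delta\rfloor$. By Lemma 2(ii), for small $\delta$ and some fixed $\eta>0$, Theorem 2 applies if $A<\kappa$, and Theorem 3 applies if $A>\kappa$.

For (i), choose $\limsup n\delta<A<\kappa$. Then $\Lambda_{d+1}=0$ for small $\delta$, so $\liminf_MR_M\ge1/2$.

For (ii), Stirling's formula gives

$$\log[1/\lambda_j(n)]=nI(j/n)+O(\log n),\qquad0\le j\le n.$$

The ratio $I(s)/s^2$ extends to a continuous positive function on $[0,1]$, equal to $1$ at $0$. Hence $nI(s)$ has order $1/(n\delta^2)$. This dominates $\log N$, and also $\log(1/\delta)$ because $N>\kappa/\delta$.

For $A<\kappa$, Theorem 2 has $\log(1/\xi)\sim nI(A/(n\delta))$. Taking $M=\lfloor1/(100\xi)\rfloor$ gives $R_M>1/4$, so $M^*\ge1/(100\xi)$. Since $\xi\to0$ with $\eta$ fixed, the second term of the maximum gives $\beta\le-2\log(1-\xi)\le3\xi$.

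For $A>\kappa$ close enough to $\kappa$, we have $\bar d\sim A/\delta$ and $\bar d<n$. Theorem 3 bounds both $M^*$ and $1/\beta$ by $(N/\delta)^{O(1)}/\lambda_{\bar d}(n)$, whose logarithm is asymptotic to $nI(A/(n\delta))$. Letting $A\to\kappa$ from both sides proves the claim. □

**Proof of Corollary 2.** Let $\varepsilon:=1-2\alpha$. The product formula for $\lambda_j(n)$ gives

$$\lambda_j(n)\le e^{-j^2/(2n)},\qquad\text{and}\qquad\lambda_j(n)\ge e^{-2j^2/n}\ \text{ if }j\le n/2.\tag{9}$$

Note that $K\le N$ and $N/\delta\ge8$. For $C$ large, $M\ge(N/\delta)^C$ makes $p_0\le0.05$.

Suppose first that $n\ge C\Phi$. If $\varepsilon<M^{-1/8}$, then $\Phi\ge(\log M)/(64\delta^2)$. Hence $w\le2M^{-C/128}$, and Theorem 4 gives $R_M\le0.1$.

If $\varepsilon\ge M^{-1/8}$, take $\eta=\varepsilon/8$ and $d=\lceil C_1\delta^{-1}\log(2/\varepsilon)\rceil$. Lemma 2(i) gives $\alpha\le\alpha_d-2\eta$, and $\bar d=O(\Delta)$. By (9), $\lambda_{\bar d}(n)\ge M^{-1/8}$ for $C$ large. The exponent in Theorem 3 is then at least $M^{5/8}/(1280N^3)$, so again $R_M\le0.1$.

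Suppose next that $n\le c\Phi$. Put $\varepsilon':=\max(\varepsilon,M^{-1/8})\le1/2$, $\eta=\varepsilon'/8$, $t=3\varepsilon'/2$ and $d=\lfloor c_1\delta^{-1}\log(1/t)\rfloor$. Lemma 2(i) gives $\alpha\ge\alpha_d+2\eta$. Since $\varepsilon\ge1/M$, we have $\log(1/t)\ge\frac1{20}\log(1/\varepsilon)$, and so $d+1\ge c_1\Delta/20$.

Either $n\le2c\Delta$ or $n\le2c\Delta^2/\log M$. For $c$ small, the first case gives $\lambda_{d+1}(n)=0$, and the second gives $\lambda_{d+1}(n)\le M^{-2}$ by (9). Thus $M\xi\le8NM^{-7/8}$ and $\eta^2M\ge M^{3/4}/64$. Theorem 2 yields $R_M\ge0.4$. □
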